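# Dynamic Speed Predictions Suffice for Smooth Energy-Efficient Scheduling

Claude

*Autonomous unpublished manuscript*

## Abstract

In online speed scaling with dynamic machine speed predictions, the scheduler learns at each instant only a suggested speed $\hat s(t)$ for that instant. Balkanski, Li, Stein and Zhu gave a $(1+\varepsilon)$-consistent and $O(\varepsilon^{-\alpha})$-robust algorithm for this model and asked whether a smooth algorithm exists. This paper gives one. It is $(1+\varepsilon)$-smooth against a water-filling feasibility projection that sees the whole prediction in advance, and its robustness $O(\varepsilon^{1-\alpha})$ has the optimal order. Their own projection provably cannot be matched this closely. A second algorithm needs no projection. It has the same order of robustness and costs at most $(1+\varepsilon)\,\mathrm{cost}(\hat s)+e^{O(1/\varepsilon)}\Delta$, where $\Delta$ is the least extra energy that makes $\hat s$ feasible in hindsight. The exponential coefficient is necessary, even for randomized algorithms.

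## 1 Introduction

A processor that runs at speed $s$ draws power $s^\alpha$, where $\alpha>1$ is a constant. In the model of Yao, Demers and Shenker [11], jobs with deadlines arrive over time and must be completed with as little energy as possible. Their Optimal Available (OA) algorithm is $\alpha^\alpha$-competitive [6]. Accurate predictions of the jobs bring the ratio close to one [5, 2, 4].

Balkanski, Li, Stein and Zhu [3] showed that it is enough to predict the current speed. Their main theorem gives $(1+\varepsilon)$-consistency and $O(\varepsilon^{-\alpha})$-robustness from such dynamic predictions. Consistency, however, applies only when the prediction is exactly optimal. Smoothness is the stronger requirement of competing with the prediction after it has been made feasible. They obtained smoothness from richer predictions and left the dynamic model open.

**The obstacle.** When a dynamic prediction falls behind, the scheduler cannot tell whether it will catch up or miss a deadline. Working ahead wastes energy in the first case, and waiting is expensive in the second.

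This paper makes three contributions.

1. **A smooth algorithm** (Theorem 3.5). Using only dynamic predictions, it is $(1+\varepsilon)$-smooth and $O(\varepsilon^{1-\alpha})$-robust. This strengthens both competitive guarantees of [3, Theorem 3.4]. The benchmark differs in one line from the projection MakeFeasM of [3], and it also knows all future predicted speeds.

2. **Smoothness without a projection** (Theorem 4.2). A second algorithm pays $(1+\varepsilon)\,\mathrm{cost}(\hat s)$ plus $e^{O(1/\varepsilon)}$ times the cost of the best offline repair of $\hat s$.

3. **Lower bounds** (Section 5). The coefficient $e^{\Theta(1/\varepsilon)}$ and the robustness $\Theta(\varepsilon^{1-\alpha})$ are optimal. Moreover, smoothness with respect to MakeFeasM is bounded away from one, so the benchmark had to change.

**Additional discussion of related work.** Bamas et al. [5] introduced black-box robustification for speed scaling and showed that consistency must be traded against robustness. Antoniadis et al. [2] reached robustness $O(\varepsilon^{1-\alpha})$ when all job sizes are known and all windows are predicted. That exponent is therefore new only for speed predictions. My procedure Defer borrows their idea of reserving a small share of the machine for a fallback based on Average Rate [11]. The maximum over intervals in Section 4 is modeled on the BKP algorithm [6], and the proof of Lemma 3.3 is in the spirit of the dual analysis of OA in [8]. Sensitivity to tiny prediction errors is studied under the name brittleness in [1]. Theorem 5.3 quantifies a related effect for infeasible predictions. Output advice for convex covering problems is studied in [7].

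## 2 Preliminaries

An instance $J$ is a finite set of jobs. Job $j$ is revealed at time $r_j$ and needs $w_j$ units of work by time $d_j>r_j$. Preemption is free. A schedule is a speed function $s\ge0$, with jobs taken in earliest-deadline-first (EDF) order. Its cost is $\mathrm{cost}(s)=\int s^\alpha=\|s\|^\alpha$, and $s^\star$ is the optimal schedule. Work is *pending* if it is released and unprocessed. *Group $d$* consists of the jobs with deadline $d$. Let $V(t,d)$ be the total work of the jobs whose windows lie in $[t,d]$, and let $\alpha'=\alpha/(\alpha-1)$. Asymptotic notation hides constants that depend only on $\alpha$.

Three standard facts are used.

- **(F1)** A schedule $s$ is feasible if and only if $\int_t^d s\ge V(t,d)$ for all $t<d$ [10].
- **(F2)** An optimal schedule processes each job only at the minimum speed in its window [11; 3, Lemma E.2].
- **(F3)** Let $M^+f(t)$ and $M^-f(t)$ be the suprema of the averages of $f\ge0$ over intervals starting and ending at $t$, respectively. Then $\|M^\pm f\|_p\le\frac p{p-1}\|f\|_p$ for $p>1$ [9].

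**The predictions.** A prediction $\hat s$ is a bounded, measurable, nonnegative function of finite cost. An algorithm is *dynamic* if its work up to time $t$ depends only on the jobs released by $t$ and on $\hat s$ restricted to $[0,t]$. Some algorithms below specify cumulative work, and their speed is its left derivative. Statements about speeds hold almost everywhere.

**Definition 2.1** ([3]). An algorithm is $\gamma$-*consistent* if it costs at most $\gamma\,\mathrm{cost}(s^\star)$ when $\hat s=s^\star$. It is $\beta$-*robust* if it always costs at most $\beta\,\mathrm{cost}(s^\star)$. A *feasibility projection* receives the jobs online, always returns a feasible schedule, and returns $\hat s$ whenever $\hat s$ is feasible. An algorithm is $\zeta$-*smooth* with respect to a projection if it always costs at most $\zeta$ times as much as that projection.

No projection can itself be dynamic. Take one job with window $[0,1]$ and $\hat s=0$. For every $t<1$, the prediction agrees on $[0,t]$ with a feasible one, so a dynamic projection could never start working. The benchmark must therefore see future predicted speeds, although the algorithm does not.

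**Two projections.** At time $t$, let $d$ be the earliest pending deadline and $W$ the pending work of group $d$. Both projections run at speed $\hat s(t)$ if nothing is pending or if $\int_t^d\hat s\ge W$. Otherwise they run at speed $\max\{\hat s(t),\theta\}$. MakeFeasM [3] takes $\theta=W/(d-t)$. The water-filling projection **MakeFeasW** takes the least *level* that suffices:
$$\theta=\min\Big\{\theta\ge0:\ \int_t^d\max\{\hat s,\theta\}\ge W\Big\}.$$
It recomputes $\theta$ at releases and when the current group changes. It finishes every group on time, and $\theta$ stays zero if $\hat s$ is feasible. Hence it is a feasibility projection.

**Example.** Take the job $(r,d,w)=(0,4,4)$, with $\hat s=3$ on $[1,2)$ and zero elsewhere. MakeFeasM supplies the missing unit at speed $1$ on $[0,1)$. MakeFeasW supplies it more cheaply, at speed $1/3$ on $[0,1)\cup[2,4)$. If a large job with window $[2,4]$ also arrives, MakeFeasM is the cheaper one.

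Table 1: Guarantees for machine speed predictions. Every row is $(1+\varepsilon)$-consistent.

| Prediction | Result | Smoothness | Robustness |
|---|---|---|---|
| Dynamic | [3, Theorem 3.4] | none | $O(\varepsilon^{-\alpha})$ |
| Offline | [3, Theorem 4.1] | $(1+\varepsilon)\,\mathrm{cost}(\text{MakeFeasM})$ | $O(\varepsilon^{-\alpha})$ |
| Dynamic | Theorem 3.5 | $(1+\varepsilon)\,\mathrm{cost}(\text{MakeFeasW})$ | $\Theta(\varepsilon^{1-\alpha})$ |
| Dynamic | Theorem 4.2 | $(1+\varepsilon)\,\mathrm{cost}(\hat s)+e^{\Theta(1/\varepsilon)}\Delta$ | $\Theta(\varepsilon^{1-\alpha})$ |

The results concern energy only. The algorithms are explicit continuous-time policies, and unlike [3] I prove no running-time bound.

## 3 The Smooth Algorithm

The algorithm has three stages, each reading the output of the previous one as it is produced. The first gives smoothness and the other two add robustness. Proofs are in Appendix A.

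**Tracking the projection.** The *reference run* executes EDF at speed $\hat s$ and discards any work that reaches its deadline. Cut time at releases and whenever the earliest pending deadline of this run changes. This gives finitely many intervals. Those on which that deadline is $d$ are the *epochs* of group $d$.

Let $\hat s_\tau=\hat s\cdot\mathbf 1_{[0,\tau)}$. For $\tau$ in an epoch of $d$, let $W_\tau$ be the work of group $d$ that is pending at time $\tau$ in $\text{MakeFeasW}(J,\hat s_\tau)$. Put $\ell_\tau=W_\tau/(d-\tau)$. These quantities are known at time $\tau$. The projection is furthest ahead when the prediction continues with zero speed, so Track keeps up with that scenario.

> **Algorithm 1: Track**
> 1. At the start $b$ of an epoch of $d$, let $q$ be the algorithm's own pending work in group $d$.
> 2. During the epoch, put $\rho(t)=\min\{q/(d-b),\ \inf_{b\le\tau\le t}\ell_\tau\}$.
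> 3. Process group $d$ so that its pending work is $(d-t)\rho(t)$. Outside all epochs, idle.

**Lemma 3.1.** *Track is a dynamic algorithm. It produces a bounded, feasible EDF schedule $y$ with $y\le\max\{\hat s,\rho\}$ in every epoch and $\mathrm{cost}(y)\le\mathrm{cost}(\mathrm{MakeFeasW}(J,\hat s))$.*

**Shared framework.** The next two stages accept any bounded feasible schedule $y$. Regard the work as a continuum of *pieces* $p$ with Lebesgue measure $dp$ and deadlines $d_p$. Order the pieces by deadline, then by order of release, then by position within the job. EDF processes the first pending piece.

Advance follows OA, except that it never falls behind $y$.

> **Algorithm 2: Advance.** From each release date $r$ until the next:
> 1. Let $Q(d)$ be the algorithm's own pending work at time $r$ that is due by $d$. Let $Y(t)$ be the amount of its pending work at time $r$ that $y$ has processed by time $t$.
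> 2. For $x\ge Q(\tau)$, let $\Gamma_{\tau,x}$ be the least concave majorant of $\max\{x,Q\}$ on $[\tau,\infty)$.
> 3. Make the work done in $[r,t]$ equal to $X(t)=\sup_{r\le\tau\le t}\Gamma_{\tau,Y(\tau)}(t)$.

Call the resulting schedule $u$. Let $q_t(d)$ be its pending work at time $t$ that is due by $d$, and let $a(t)=\max_{d>t}q_t(d)/(d-t)$. Let $t_p$ be the time at which $u$ processes $p$, and put $I_p=[t_p,d_p)$.

Defer takes the pieces that $u$ runs too fast and spreads them over the rest of their windows.

> **Algorithm 3: Defer,** with $\delta=1-(1+\varepsilon)^{-1/(\alpha-1)}$
> 1. Maintain $A_t(\tau)=\int_{\{p:\,t_p\le t\}}\mathbf 1_{I_p}(\tau)\,|I_p|^{-1}dp$.
> 2. At time $t_p$, compute the price $\pi_p=\alpha|I_p|^{-1}\int_{I_p}A_{t_p}(\tau)^{\alpha-1}d\tau$.
> 3. If $\delta^{1-\alpha}\pi_p<(1+\varepsilon)u(t_p)^{\alpha-1}$, spread $p$ uniformly over $I_p$. Otherwise process it as $u$ does. Run the machine at the sum of the resulting rates.

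**Analysis.** The first lemma shows that working ahead costs nothing. The second bounds the backlog that remains, and the third uses this bound to control the prices.

**Lemma 3.2.** *The schedule $u$ is feasible, and $u\ge a$. At almost every time, either $u=a$, or $u$ and $y$ process the same piece at the same speed. Moreover, $\mathrm{cost}(u)\le\mathrm{cost}(y)$.*

**Lemma 3.3.** *There is a function $h\ge a$ with $\|h\|\le\alpha\|s^\star\|$ and $q_t(d)\le\int_t^dh$ for all $t<d$.*

**Lemma 3.4.** *Defer is feasible and costs at most $\min\{(1+\varepsilon)\,\mathrm{cost}(u),\ \beta(\varepsilon)\,\mathrm{cost}(s^\star)\}$, where*
$$\beta(\varepsilon)=\big(\alpha(\alpha+1)\big)^\alpha(2/\delta)^{\alpha-1}=O(\varepsilon^{1-\alpha}).$$

Together they give the main result.

**Theorem 3.5.** *For every $\varepsilon\in(0,1)$, the composition of Track, Advance and Defer is a deterministic dynamic algorithm that is $(1+\varepsilon)$-smooth with respect to MakeFeasW and $\beta(\varepsilon)$-robust. Its cost is also at most $(1+\varepsilon)\big(\mathrm{cost}(\hat s)+\alpha^\alpha\mathrm{cost}(s^\star)\big)$.*

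In particular, the algorithm costs at most $(1+\varepsilon)\,\mathrm{cost}(\hat s)$ for every feasible prediction, optimal or not. By the last bound, it is also $(1+\varepsilon)(1+\alpha^\alpha)$-smooth with respect to every projection that never runs below $\hat s$, including MakeFeasM.

## 4 Smoothness without a Projection

An online projection can react badly to a small shortfall. A benchmark that avoids this is the *repair cost*
$$\Delta=\inf\{\mathrm{cost}(\hat s+z)-\mathrm{cost}(\hat s):\ z\ge0,\ \hat s+z\text{ is feasible}\},$$
in which $z$ is chosen offline. Proofs for this section are in Appendix B.

**The algorithm.** Let $V_t(c,d)$ be the part of $V(c,d)$ released by time $t$, and put $G_t(c,d)=V_t(c,d)-\int_c^t\hat s$. Given $N>0$, algorithm **Hedge** runs at speed $\hat s+x$, where
$$x(t)=\frac1N\sup\Big\{\frac{G_t(c,d)_+}{d-t}:\ 0\le c\le t<d,\ \ d-c\le e^N(d-t)\Big\}.$$
Informally, Hedge covers a $1/N$ fraction of a possible shortfall each time the distance to the deadline shrinks by a factor $e$.

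**Lemma 4.1.** *Hedge is dynamic, bounded and feasible, and $\|x\|\le\frac{\alpha'}N\big(\|\hat s\|+e^N\Delta^{1/\alpha}\big)$.*

**Theorem 4.2.** *For every $\varepsilon\in(0,1)$, there is a deterministic dynamic algorithm whose cost is at most*
$$\min\big\{(1+\varepsilon)\,\mathrm{cost}(\hat s)+e^{O(1/\varepsilon)}\Delta,\ \ O(\varepsilon^{1-\alpha})\,\mathrm{cost}(s^\star)\big\}.$$

## 5 Lower Bounds

The following bounds hold for randomized dynamic algorithms, with expected cost against an oblivious adversary. Proofs are in Appendix C. The first adapts the trade-off argument of Bamas et al. [5] and is included for completeness.

**Proposition 5.1.** *Every $(1+\varepsilon)$-consistent algorithm has robustness $\Omega(\varepsilon^{1-\alpha})$.*

**Proposition 5.2.** *There is $\varepsilon_0>0$, depending only on $\alpha$, such that no dynamic algorithm is $(1+\varepsilon_0)$-smooth with respect to MakeFeasM.*

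The last bound shows that an algorithm which competes closely with all feasible predictions loses a fixed factor on a prediction that is exponentially close to feasible. It makes no robustness assumption.

**Theorem 5.3.** *Let $c_\alpha=4^{-1/(\alpha-1)}/12$ and $0<\varepsilon\le c_\alpha/2$. Suppose a dynamic algorithm costs at most $(1+\varepsilon)\,\mathrm{cost}(\hat s)$ whenever $\hat s$ is feasible. Then it costs at least $(1+c_\alpha)\,\mathrm{cost}(\hat s)>0$ on some input with*
$$\Delta\le2^{\alpha+2-\lfloor c_\alpha/\varepsilon\rfloor}\,\mathrm{cost}(\hat s).$$
*Hence any guarantee of the form $(1+\varepsilon)\,\mathrm{cost}(\hat s)+C\Delta$ requires $C=e^{\Omega(1/\varepsilon)}$ as $\varepsilon\to0$.*

## References

[1] S. Angelopoulos, C. Dürr, A. Elenter, and Y. Lefki. Overcoming brittleness in Pareto-optimal learning-augmented algorithms. arXiv:2408.04122, 2024.

[2] A. Antoniadis, P. Jabbarzade, and G. Shahkarami. A novel prediction setup for online speed-scaling. In *SWAT*, 2022.

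[3] E. Balkanski, J. Li, C. Stein, and C. Zhu. Leveraging speed predictions for online energy-efficient scheduling. In *NeurIPS*, 2026.

[4] E. Balkanski, N. Perivier, C. Stein, and H.-T. Wei. Energy-efficient scheduling with predictions. In *NeurIPS*, 2023.

[5] É. Bamas, A. Maggiori, L. Rohwedder, and O. Svensson. Learning augmented energy minimization via speed scaling. In *NeurIPS*, 2020.

[6] N. Bansal, T. Kimbrel, and K. Pruhs. Speed scaling to manage energy and temperature. *Journal of the ACM*, 54(1), 2007.

[7] E. Grigorescu, Y.-S. Lin, and M. Song. Learning-augmented algorithms for online concave packing and convex covering problems. arXiv:2411.08332, 2024.

[8] A. Gupta, R. Krishnaswamy, and K. Pruhs. Online primal-dual for non-linear optimization with applications to speed scaling. arXiv:1109.5931, 2011.

[9] G. H. Hardy and J. E. Littlewood. A maximal theorem with function-theoretic applications. *Acta Mathematica*, 54, 1930.

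[10] W. A. Horn. Some simple scheduling algorithms. *Naval Research Logistics Quarterly*, 21, 1974.

[11] F. Yao, A. Demers, and S. Shenker. A scheduling model for reduced CPU energy. In *FOCS*, 1995.

## A Missing Proofs from Section 3

### A.1 Structure of the projection

While $\text{MakeFeasW}(J,f)$ serves group $d$ at level $\theta$, the pending work $W(t)$ of that group satisfies
$$W(t)\le\int_t^d\max\{f,\theta\},\qquad\text{with equality if }\theta>0.\tag{1}$$

**Lemma A.1.** *For any prediction $f$, $\mathrm{MakeFeasW}(J,f)$ serves each group exactly in that group's epochs under $f$. It never has more pending work in a group than the reference run for $f$.*

*Proof.* Let $\hat W(t)$ be the reference run's pending work in group $d$. The following invariant holds for every group at times $t<d$: either $W(t)=\hat W(t)$, or
$$\hat W(t)\ge W(t)\ge\int_t^d\max\{f,\theta_0\}\quad\text{for some }\theta_0>0.$$
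In both cases $W$ and $\hat W$ are positive together, so the two runs choose the same group.

Releases and waiting preserve the invariant. Service at a positive level gives the second case, by (1). Service at level zero preserves the first case. If the level is zero in the second case, then (1) forces $\max\{f,\theta_0\}=f$ almost everywhere on $[t,d)$, so that case persists as well. □

Fix a group $d$. Extend $W_\tau$ and $\ell_\tau$ to right endpoints $\tau<d$ of its epochs, not counting the jobs released at such an endpoint. Let $E_\tau$ be the energy that $\text{MakeFeasW}(J,\hat s_\tau)$ spends on the group before $\tau$. By (1), the level of this run in the epoch of $\tau$ is exactly $\ell_\tau$.

**Lemma A.2.** *Let $f$ agree with $\hat s$ on $[0,\tau)$. Let $W'$ and $E'$ be the pending work and the energy spent for group $d$ at time $\tau$ in $\mathrm{MakeFeasW}(J,f)$. Then*
$$W'\ge W_\tau\qquad\text{and}\qquad E'\ge E_\tau-\alpha\ell_\tau^{\alpha-1}(W'-W_\tau).$$

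*Proof.* The runs for $\hat s_\tau$ and $f$ have the same epochs up to $\tau$. Number those of group $d$ by $1,\dots,k$, cutting the last one at $\tau$. Let $\theta_i$ and $\theta_i'$ be the respective levels, and $W(t)$ and $W'(t)$ the respective pending work.

The gap $g=W'-W$ starts at zero and changes only in these epochs. If $\theta_i'\le\theta_i$, it does not decrease in epoch $i$. If $\theta_i'>\theta_i$, then throughout that epoch (1) gives
$$W'(t)=\int_t^d\max\{f,\theta_i'\}\ge\int_t^d\max\{\hat s_\tau,\theta_i\}\ge W(t).$$
Thus $g\ge0$, which is the first claim.

Next, $\theta_1\le\dots\le\theta_k=\ell_\tau$. Indeed, if $\theta_i>0$, the pending work at the start $b$ of epoch $i+1$ is at least $\int_b^d\max\{\hat s_\tau,\theta_i\}$. This integral is strictly increasing in the level, because $\hat s_\tau$ vanishes on $[\tau,d)$.

For all $v,\theta,\theta'\ge0$, convexity gives
$$\max\{v,\theta'\}^\alpha-\max\{v,\theta\}^\alpha\ge\alpha\theta^{\alpha-1}\big(\max\{v,\theta'\}-\max\{v,\theta\}\big),$$
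since the last bracket can be negative only when $\max\{v,\theta\}=\theta$. Let $g_i$ be the gap at the end of epoch $i$, with $g_0=0$. Integrating over the epochs and summing by parts,
$$E'-E_\tau\ge-\alpha\sum_{i=1}^k\theta_i^{\alpha-1}(g_i-g_{i-1})\ge-\alpha\theta_k^{\alpha-1}g_k.\qquad\square$$

### A.2 Proof of Lemma 3.1

*The speed.* Let $t\le\tau$ belong to one epoch of $d$. At time $t$, the run for $\hat s_\tau$ has pending work $(d-t)\ell_\tau+\int_t^\tau(\hat s-\ell_\tau)_+$. By Lemma A.2, this is at least $W_t$, so
$$(d-t)(\ell_t-\ell_\tau)\le\int_t^\tau(\hat s-\ell_\tau)_+.\tag{2}$$
For $t\le t'$ in the epoch, it follows that
$$0\le(d-t)\big(\rho(t)-\rho(t')\big)\le\int_t^{t'}\big(\hat s-\rho(t')\big)_+.$$
Hence $\rho$ is nonincreasing and locally Lipschitz. The speed $y=\rho-(d-t)\dot\rho$ satisfies
$$\rho\le y\le\max\{\hat s,\rho\},\qquad\text{and}\qquad y(t)=\rho(t)\ \text{ if }\rho(t)<\ell_t.\tag{3}$$
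The last statement holds because (2) then makes $\rho$ constant just after $t$. In particular, $y$ is bounded.

*Feasibility.* At the start $b$ of the first epoch of $d$, Track has pending work $q=W_b$. If an epoch ends at $c<d$, its pending work there is at most $W_c$. Lemma A.2 then gives $q\le W_{b'}$ at the start $b'$ of the next epoch. So the rule never asks for a jump in pending work.

The last epoch ends either at $d$, where $(d-t)\rho(t)\to0$, or when the reference run finishes the group. By Lemma A.1, Track has no pending work in a group when the reference run has none. Thus Track is feasible and follows EDF.

*The cost.* Put $D(v,\ell)=v^\alpha-\ell^\alpha-\alpha\ell^{\alpha-1}(v-\ell)$. This is nonnegative, and it increases in $v$ for $v\ge\ell$. Define
$$\Phi(t)=(\text{Track's energy on group }d\text{ before }t)+(d-t)\rho(t)^\alpha,\qquad\Psi(t)=E_t+(d-t)\ell_t^\alpha.$$
They are equal when the first epoch starts. The next two paragraphs show that $\Psi-\Phi$ never decreases.

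Within an epoch, differentiation and (3) give
$$\dot\Phi(t)=D(y,\rho)\le D\big(\max\{\hat s(t),\ell_t\},\ell_t\big).\tag{4}$$
For $t<\tau$ in the epoch, let $E'$ and $W'$ be the values at time $t$ of the run for $\hat s_\tau$. The function $\varphi=\max\{\hat s_\tau,\ell_\tau\}$ has $\int_t^d\varphi=W'$. By Lemma A.2,
$$\begin{aligned}\Psi(\tau)=E'+\int_t^d\varphi^\alpha&=E'+(d-t)\ell_t^\alpha+\alpha\ell_t^{\alpha-1}(W'-W_t)+\int_t^dD(\varphi,\ell_t)\\&\ge\Psi(t)+\int_t^\tau D\big(\max\{\hat s,\ell_t\},\ell_t\big).\end{aligned}$$
So $\Psi$ is nondecreasing, and by Lebesgue differentiation $\dot\Psi$ is almost everywhere at least the right side of (4). A nondecreasing function grows by at least the integral of its derivative, and $\Phi$ is locally Lipschitz. Thus $\Psi-\Phi$ does not decrease within the epoch.

Now let one epoch end at $c$ and the next start at $b'\ge c$. Let $w$ be the work added to the group in between. The function
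$$F(x)=\frac{(x+w)^\alpha}{(d-b')^{\alpha-1}}-\frac{x^\alpha}{(d-c)^{\alpha-1}}$$
is nondecreasing, so $\Phi$ grows by $F\big((d-c)\rho(c)\big)\le F(W_c)$. Let $E'$ and $W'$ be the values at time $c$ of the run for $\hat s_{b'}$. Then $\Psi(b')=E'+(W'+w)^\alpha/(d-b')^{\alpha-1}$. For $W'\ge W_c$, the last term has slope at least $\alpha\ell_c^{\alpha-1}$ in $W'$. Lemma A.2 therefore gives $\Psi(b')-\Psi(c)\ge F(W_c)$.

Finally, take $\tau$ in the last epoch and apply Lemma A.2 with $f=\hat s$. By Jensen's inequality, $\text{MakeFeasW}(J,\hat s)$ spends at least
$$E'+\frac{(W')^\alpha}{(d-\tau)^{\alpha-1}}\ge\Psi(\tau)\ge\Phi(\tau)$$
on the group. Let $\tau$ tend to the end of that epoch, and sum over the groups. □

### A.3 Proof of Lemma 3.2

*The speed.* Let $y\le B$. Assume inductively that every piece pending for $u$ at the release date $r$ is also pending for $y$. Then $Y(r)=0$, the function $Y$ is $B$-Lipschitz, and $Y\ge Q$ because $y$ is feasible. Both schedules take these pieces in the same order. So $X\ge Y$ preserves the assumption and gives feasibility.

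The function $\Gamma_{\tau,x}$ is nondecreasing and starts at $x$. It is monotone and continuous in $x$, and its slopes are at most $B$ when $x\ge Y(\tau)$. Restarting it from a point of its graph does not change it. Hence, for $t<t'$,
$$X(t')=\max\Big\{\Gamma_{t,X(t)}(t'),\ \sup_{t\le\tau\le t'}\Gamma_{\tau,Y(\tau)}(t')\Big\}.$$
Thus $X$ is nondecreasing and $B$-Lipschitz. The initial slope of $\Gamma_{t,X(t)}$ is $a(t)$, so $u\ge a$.

If $X(t)>Y(t)$, the first term attains the maximum for $t'$ near $t$, so $u(t)=a(t)$. On $\{X=Y\}$, $\dot X=\dot Y$ almost everywhere. There either $u=0=a$, or the two schedules process the same piece at the same speed.

*The cost.* Let $t_p'\ge t_p$ be the time at which $y$ processes $p$. Null sets of times carry null sets of pieces, so they can be ignored. The key claim is that
$$u(t_p)\le u(t_p')\quad\text{for almost every }p.\tag{5}$$
It suffices to consider $t_p<t_p'<d_p$. For $t<d_p$, define $a_p(t)$ like $a(t)$, but counting only the pending pieces that come after $p$. Then $a_p\le a\le u$. At time $t_p$ the schedules process different pieces, so $u(t_p)=a(t_p)=a_p(t_p)$. It remains to show that $a_p$ does not decrease on $[t_p,t_p']$.

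Releases can only increase $a_p$. Between releases, $a_p$ is the maximum of finitely many Lipschitz ratios, one for each deadline $d\ge d_p$. Almost everywhere its derivative is that of a maximizing ratio, namely $(a_p-\nu)/(d-t)$, where $\nu$ is the rate at which the counted pieces are processed. If $\nu>0$, then $u$ is processing a piece after $p$, so all its pending pieces come after $p$ and $a=a_p$. Since $p$ is still pending for $y$, the schedules are on different pieces, so $u=a$. Thus $\nu\le a_p$ in all cases, which proves (5).

By (5) and Hölder's inequality,
$$\|u\|^\alpha=\int u(t_p)^{\alpha-1}dp\le\int u(t_p')^{\alpha-1}dp\le\int u^{\alpha-1}y\le\|u\|^{\alpha-1}\|y\|.\qquad\square$$

### A.4 Proof of Lemma 3.3

The *plan* at time $t$ is the optimal schedule for the work pending under $u$. It is zero before $t$. From $t$ on it is the slope of $\Gamma_{t,X(t)}$, that is,
$$\sigma_t(\tau)=\inf_{t\le c\le\tau}\ \sup_{d>\tau}\frac{q_t(d)-q_t(c)}{d-c}.$$
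This formula shows that adding pending work can only raise the plan. Between releases, $u$ is at least as far ahead as if it had followed an earlier plan, so the plan can only fall.

Number the jobs in order of release, and let $\sigma_j^-\le\sigma_j^+$ be the plans just before and just after job $j$ is added. Put $h_0=0$ and $h_j=\max\{h_{j-1},\sigma_j^+\}$, and let $h$ be the last of these functions. Then $h$ dominates every plan. This gives $h\ge a$ and $q_t(d)\le\int_t^dh$.

Let $\lambda_j$ be the minimum of $\sigma_j^+$ on $[r_j,d_j)$. Since $h_{j-1}\ge\sigma_j^-$,
$$\|h_j\|^\alpha-\|h_{j-1}\|^\alpha\le\|\sigma_j^+\|^\alpha-\|\sigma_j^-\|^\alpha\le\alpha\int(\sigma_j^+)^{\alpha-1}(\sigma_j^+-\sigma_j^-)\le\alpha w_j\lambda_j^{\alpha-1}.$$
The second inequality is convexity. The third uses (F2): each older job contributes at most zero to the integral, and job $j$ contributes $w_j\lambda_j^{\alpha-1}$.

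Finally, $h\ge\lambda_j$ wherever $s^\star$ processes $j$. Summing over $j$ gives
$$\|h\|^\alpha\le\alpha\int s^\star h^{\alpha-1}\le\alpha\|s^\star\|\,\|h\|^{\alpha-1}.\qquad\square$$

### A.5 Proof of Lemma 3.4

Every piece is processed inside its window, so Defer is feasible. Let $A=A_\infty$. The first step is to bound $\|A\|$.

A piece with $I_p\subseteq[t,d]$ is either pending at $t$ or released later. By Lemma 3.3 and (F1),
$$\big|\{p:I_p\subseteq[t,d]\}\big|\le q_t(d)+V(t,d)\le\int_t^d(h+s^\star).\tag{6}$$
Take $g\ge0$ with $\|g\|_{\alpha'}=1$. Let $\bar g_p$ be its average on $I_p$, and let $Mg=\max\{M^+g,M^-g\}$. For $v>0$, the union of the interiors of the intervals $I_p$ with $\bar g_p>v$ is an open subset of $\{Mg>v\}$. Applying (6) to its components gives
$$\big|\{p:\bar g_p>v\}\big|\le\int_{\{Mg>v\}}(h+s^\star).$$
Integrating over $v$ and using (F3),
$$\int gA=\int\bar g_p\,dp\le\int(h+s^\star)Mg\le(\alpha+1)\|s^\star\|\cdot2^{1/\alpha'}\alpha.$$
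By duality, $\|A\|^\alpha\le2^{\alpha-1}(\alpha(\alpha+1))^\alpha\,\mathrm{cost}(s^\star)$.

For each $\tau$ that is not a deadline, $A_t(\tau)$ is absolutely continuous in $t$. The chain rule and Tonelli's theorem give $\int\pi_p\,dp=\|A\|^\alpha$. Let $S$ be the set of pieces that are spread, and define $A_t^S$ and $A^S$ using only these pieces. Since $A_t^S\le A_t$, the same computation gives $\|A^S\|^\alpha\le\int_S\pi_p\,dp$.

By convexity, $(v+v')^\alpha\le(1-\delta)^{1-\alpha}v^\alpha+\delta^{1-\alpha}(v')^\alpha$, and $(1-\delta)^{1-\alpha}=1+\varepsilon$. So Defer costs at most
$$(1+\varepsilon)\int_{S^c}u(t_p)^{\alpha-1}dp+\delta^{1-\alpha}\int_S\pi_p\,dp=\int\min\big\{(1+\varepsilon)u(t_p)^{\alpha-1},\ \delta^{1-\alpha}\pi_p\big\}\,dp.$$
The two terms of the minimum give the two bounds. □

### A.6 Proof of Theorem 3.5

Each stage uses only the past of its input, so the composition is dynamic. Smoothness and robustness follow from Lemmas 3.1, 3.2 and 3.4.

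When $u$ and $y$ process the same piece, they have the same pending work in its group, so $\rho\le a$. Lemmas 3.1–3.3 therefore give $u\le\max\{\hat s,h\}$ at almost all times. Hence $\mathrm{cost}(u)\le\mathrm{cost}(\hat s)+\alpha^\alpha\mathrm{cost}(s^\star)$, and Lemma 3.4 gives the last bound. □

## B Missing Proofs from Section 4

### B.1 Proof of Lemma 4.1

The value $x(t)$ uses only information available at time $t$. A positive term in the supremum has $d-t\ge e^{-N}\min_j(d_j-r_j)$, so $x$ is bounded.

*Feasibility.* Fix $c_0<d$, and let $K$ be the set of jobs with windows in $[c_0,d]$. For the analysis, run only these jobs at speed $\hat s$, ignoring deadlines and giving priority to the latest release. Let $f_j$ be the work of job $j$ left at time $d$. Then $\sum_{j\in K}f_j\ge V(c_0,d)-\int_{c_0}^d\hat s$.

For $t\in[c_0,d)$, let
$$K_t=\{j\in K:\ r_j\le t,\ d-r_j\le e^N(d-t)\}.$$
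These jobs have priority over all other jobs released by $t$. Suppose some of their work is pending at $t$. Let $[c,t]$ be the longest interval ending at $t$ throughout which $K_t$ has pending work. Then $c$ is the release date of a job in $K_t$, so $(c,d)$ is allowed in the supremum. The pending work of $K_t$ at time $t$ equals $G_t(c,d)$, and it is at least $\sum_{j\in K_t}f_j$.

Therefore $x(t)\ge\sum_{j\in K_t}f_j/(N(d-t))$ for all $t\in[c_0,d)$, and
$$\int_{c_0}^dx\ge\sum_{j\in K}\frac{f_j}N\int_{r_j}^{d-e^{-N}(d-r_j)}\frac{dt}{d-t}=\sum_{j\in K}f_j.$$
By (F1), $\hat s+x$ is feasible.

*The norm.* Let $z\ge0$ make $\hat s+z$ feasible. By (F1), $G_t(c,d)\le\int_t^d\hat s+\int_c^dz$. An allowed pair has $t-c\le(e^N-1)(d-t)$, so
$$Nx\le M^+\hat s+M^+z+(e^N-1)M^-z.$$
By (F3), $\|x\|\le\frac{\alpha'}N(\|\hat s\|+e^N\|z\|)$. Finally, $\|z\|^\alpha\le\mathrm{cost}(\hat s+z)-\mathrm{cost}(\hat s)$. Taking the infimum over $z$ completes the proof. □

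### B.2 Proof of Theorem 4.2

Define $\kappa$ by $(1+2\kappa)^\alpha=1+\varepsilon/3$, and take $N=\alpha'/\kappa=O(1/\varepsilon)$. By Lemma 4.1 and convexity,
$$\mathrm{cost}(\hat s+x)\le\big((1+\kappa)\|\hat s\|+\kappa e^N\Delta^{1/\alpha}\big)^\alpha\le(1+2\kappa)^\alpha\big(\mathrm{cost}(\hat s)+e^{\alpha N}\Delta\big).$$
Feed $y=\hat s+x$ to Advance, and then run Defer with parameter $\varepsilon/3$. Since $(1+\varepsilon/3)^2\le1+\varepsilon$, Lemmas 3.2 and 3.4 give both bounds. □

## C Missing Proofs from Section 5

### C.1 Proof of Proposition 5.1

Let $\eta=2\varepsilon/(2^{-\alpha}+\alpha/2-1)$, with $\varepsilon$ small enough that $\eta<1$. Release the job $(0,1,\eta)$ and predict speed $1$ on $[0,1)$. Let $\eta\xi$ be the expected work done on this job by time $\eta$.

If the job $(\eta,1,1-\eta)$ follows, the prediction is optimal and costs $1$. By convexity, the algorithm then pays at least $1+\eta\big(\xi^\alpha-1+\alpha(1-\xi)\big)$. This is at least $1+2\varepsilon$ when $\xi\le1/2$, so consistency forces $\xi>1/2$. If no job follows, the algorithm pays at least $2^{-\alpha}\eta$, while the optimum is $\eta^\alpha$. □

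### C.2 Proof of Proposition 5.2

Each of the following inputs contains the job $(0,4,4)$. Predicted speeds that are not specified are zero.

| Input | Prediction | Further job | Cost of MakeFeasM |
|---|---|---|---|
| (i) | zero | none | $4$ |
| (ii) | $3$ on $[1,2)$ | $(2,4,2L)$, for any $L>0$ | $1+3^\alpha+2L^\alpha$ |
| (iii) | $3$ on $[1,2)$, $\frac12$ on $[2,4)$ | none | $3^\alpha+2^{1-\alpha}$ |

All inputs agree before time $1$, and (ii) and (iii) agree before time $2$. Let $x_1$ be the expected work done on the first job in $[0,1)$. Let $x_2$ be that in $[1,2)$ on inputs (ii) and (iii). Then $x_1+x_2\le4$.

Suppose there are algorithms whose smoothness tends to $1$, and pass to a limit point of their pairs $(x_1,x_2)$. Apply Jensen's inequality to each input.

- Input (i) gives $x_1^\alpha+3\big((4-x_1)/3\big)^\alpha\le4$, so $x_1=1$.
- Input (ii) gives $2\big(L+(4-x_1-x_2)/2\big)^\alpha\le1+3^\alpha+2L^\alpha$ for every $L$, so $x_1+x_2=4$.
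- Input (iii) then gives $1+3^\alpha\le3^\alpha+2^{1-\alpha}$, which is false. □

### C.3 Proof of Theorem 5.3

The construction passes one unit of work along a chain of time slots. The marginal price of energy is a martingale, so doing that unit early gains nothing in expectation.

*The input.* Put $\gamma=2^{1/(\alpha-1)}$, so that $c_\alpha=1/(12\gamma^2)$, and put $m=\lfloor c_\alpha/\varepsilon\rfloor\ge2$. A random walk starts at $H_0=1$. It moves up by one with probability $1/3$ and down by one otherwise, and it stops at the first time $T$ at which it hits $0$ or $m$. Then $\mathbb E T<\infty$, and $P_i=2^{H_i}$ is a bounded martingale. The event $U=\{H_T=m\}$ has probability $1/(2^m-1)$.

Let $v_i=\gamma^{H_i}$, so that $v_i^{\alpha-1}=P_i$. Take consecutive slots $I_0,\dots,I_T$ with $|I_0|=1/v_0$ and $|I_i|=\gamma/v_{i-1}$ for $i\ge1$. Thus $v_i|I_i|\in\{1,\gamma^2\}$. There are two kinds of jobs.

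- Job $F_i$ has window $I_i$. Its work is $1$ for $i=0$ and $v_i|I_i|-1$ for $i\ge1$. It is omitted if this is zero.
- For $1\le i\le T$, job $B_i$ has work $1$ and window $I_{i-1}\cup I_i$.

The schedule $v$ with speed $v_i$ on $I_i$ is feasible, since it can process $F_i$ and $B_i$ in $I_i$. The prediction equals $v$, except that on the event $U$ its speed in $I_T$ is lowered by $1/|I_T|$. Before slot $I_i$ starts, everything revealed is a function of $H_0,\dots,H_{i-1}$.

*The repair cost.* Off $U$, the prediction is feasible. On $U$, doubling the speed in $I_0$ allows every $B_i$ to be processed in $I_{i-1}$. So $\Delta\le2^{\alpha+1}$, while $\mathrm{cost}(\hat s)\ge P_{T-1}=2^{m-1}$. Every input in $U$ therefore satisfies the stated bound on $\Delta$.

*The algorithm's cost.* Let $s$ be the algorithm's schedule, and let $\xi_i\in[0,1]$ be its work on $B_i$ during $I_{i-1}$. By convexity,
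$$\mathrm{cost}(s)-\mathrm{cost}(v)\ge\alpha\int v^{\alpha-1}(s-v)\ge\alpha\sum_{i=1}^T\xi_i(P_{i-1}-P_i).$$
The right side has mean zero, because $\xi_i$ is fixed before step $i$ of the walk. On $U$, $\mathrm{cost}(v)-\mathrm{cost}(\hat s)\ge P_T=2^m$. Hence
$$\mathbb E\big[\mathrm{cost}(s)-\mathrm{cost}(\hat s)\big]\ge2^m\Pr(U)\ge1.\tag{7}$$

*The prediction's cost.* On every input, $\mathrm{cost}(\hat s)\le\gamma^2\sum_{i\le T}P_i$. Before time $T$, the conditional expected increments of $P_iH_i$ and $P_i^2$ are $P_i/3$ and $P_i^2/2$. Optional stopping, together with $\mathbb E P_T=2$, gives
$$\mathbb E\sum_{i\le T}P_i=3\big(\mathbb E[P_TH_T]-2\big)+2\le6m,\qquad\mathbb E\sum_{i\le T}P_i^2\le3\,\mathbb E P_T^2\le6\cdot2^m.$$
Also, $\Pr(U\mid H_0,\dots,H_i)=(P_i-1)/(2^m-1)\le2^{-m}P_i$. It follows that
$$\mathbb E[\mathrm{cost}(\hat s)]\le6\gamma^2m\qquad\text{and}\qquad\mathbb E[\mathbf 1_U\,\mathrm{cost}(\hat s)]\le6\gamma^2.$$

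*Conclusion.* By the assumption on the algorithm, the inputs outside $U$ contribute at most $6\gamma^2m\varepsilon\le1/2$ to (7). So
$$\mathbb E\big[\mathbf 1_U\big(\mathrm{cost}(s)-\mathrm{cost}(\hat s)\big)\big]\ge\tfrac12\ge c_\alpha\,\mathbb E[\mathbf 1_U\,\mathrm{cost}(\hat s)].$$
Thus on some input in $U$ the algorithm's expected cost is at least $(1+c_\alpha)\,\mathrm{cost}(\hat s)$. On that input, a guarantee of $(1+\varepsilon)\,\mathrm{cost}(\hat s)+C\Delta$ forces $C\ge c_\alpha2^{m-\alpha-3}$. □
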